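# All Resolved Modes of a Generic Three-Dimensional Cavity in Nearly Quadratic Time via the Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm that computes all resolved modes of a closed cavity by filtering solutions of the wave equation is presented. The cavity is discretized by finite differences with $N$ unknowns, and a mode is resolved if it has at least a fixed, sufficiently large number of points per wavelength. In three dimensions, take any piecewise Lipschitz medium and add to its density an arbitrarily small $C^3$ function drawn from an explicit distribution. Almost surely, on all sufficiently fine grids, the algorithm finds the order $N$ resolved modes of the resulting medium to accuracy $\varepsilon$ in $N^2\operatorname{polylog}(N/\varepsilon)$ bit operations. This is the size of the output, up to logarithms. No sparse factorization or fast matrix multiplication is used. The proof rests on a new bound for the number of eigenfrequencies in intervals of length $\lambda^{-1/2}$ at frequency $\lambda$.

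## 1. Introduction

The response of a closed resonator, be it a room, a microwave cavity or an elastic body, is determined by its modes. Once they are known, the field produced by any source at any frequency is given by a sum. At high frequency the modes are numerous and closely spaced, and computing them is expensive.

In this paper we consider the equation
$$\nabla\cdot(a(x)\nabla u)+\omega^2\rho(x)u=f \tag{1.1}$$
with energy conserving boundary conditions, discretized with $N\sim\omega^d$ unknowns in $d$ dimensions. Appelö, Garcia and Runborg [1] solve (1.1), with $\rho=1$, by filtering solutions of the wave equation in time. Closed cavities are the hardest case for their WaveHoltz iteration, and they estimate that one solution costs $O(N^2)$ operations after Krylov acceleration. We show that for generic media essentially the same cost buys every resolved mode.

There are two difficulties in reaching this cost in three dimensions.

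1. **A mode must cost less than a solve.** Propagating a wave once across the cavity takes $N^{4/3}$ operations. So does one solve with a nested dissection factorization [2]. Paying this for each mode gives $N^{7/3}$.
2. **The eigenfrequencies must not cluster.** Bounds of Hörmander's type [3] allow $N^{2/3}$ eigenfrequencies in each of $N^{1/3}$ tight clusters. Separating them by ordinary dense linear algebra again gives $N^{7/3}$.

General purpose methods do not avoid these costs. The Lanczos method terminates in $N$ steps in exact arithmetic, but full reorthogonalization in floating point takes order $N^3$ operations. Dense matrices can be diagonalized stably in nearly matrix multiplication time [4, 5], which exceeds $N^2$ by a power even with the exponent $9/4$ announced in [6]. For star-shaped domains with constant coefficients, Barnett and Hassell [7] obtain many modes from each dense boundary eigenproblem. Beckman, Potter and O'Neil [8] compress the eigenfunctions of a surface by a butterfly factorization in order to apply them quickly.

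Time filtering has been used for eigenproblems by Nannen and Wess [9] and in the EigenWave method [10]. The latter costs $O(N)$ per mode when the grid is refined at a fixed frequency. Computed modes are in turn used to accelerate WaveHoltz by deflation [11].

The closest predecessors of our algorithm are filter diagonalization [12, 13], which extracts a small eigenproblem for each frequency window from one long time signal, and Lin's spectrum sweeping method [14]. Lin computes the spectral density in $O(N^2)$ operations, assuming that the eigenvalues are uniformly distributed. Here we compute the eigenvectors too, control the rounding errors, and prove the required bound on the eigenvalues. We know of no earlier nearly quadratic bound for three-dimensional cavities at high accuracy in finite precision.

We overcome the first difficulty by letting each wave solve carry one mode from each of many windows. We overcome the second by showing that, after a random $C^3$ perturbation, the upper bound on the density of eigenfrequencies persists on intervals of length $\lambda^{-1/2}$.

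Section 2 states and proves the main result, Section 3 applies it to the Helmholtz equation, and Section 4 lists what remains open. Three lemmas are proved in the appendices.

Several ideas are borrowed. Carrying unrelated sources at different frequencies in one solve comes from [1, Section 2.4]; see also [15]. Structured starting blocks for Krylov methods were used over finite fields in [16]. The probabilistic argument builds on Wegner's estimate [17], its proof by spectral shifts [18], and the counting estimates in [19, 20]. The multiplier in Appendix A is a discrete version of those of Rellich and Mourre.

## 2. Computing All Resolved Modes

Let $d\in\{2,3\}$ and let $1/h$ be an integer. The grid is a set $\Omega_h\subset\{1,\dots,1/h\}^d$ with $N\ge ch^{-d}$ points, where $x$ represents the physical point $hx$. Distances between grid points are measured in the maximum norm. The constants $c,C>0$ are independent of $h$, which is always taken sufficiently small.

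The discrete form of (1.1) is $-h^{-2}Ku+\omega^2\rho u=f$. We make three assumptions.

**(A1)** $K$ is real and symmetric, $0\le K\le C$, and $K_{xy}=0$ when $|x-y|>n_0$, for a fixed $n_0\geq 1$. The matrix $\rho$ is diagonal, with $c\le\rho\le C$.

**(A2)** $\Omega_h$ is the disjoint union of a set $\Gamma$ and a bounded number of sets $\Omega^\nu$. Every cube of side $H\ge1$ contains at most $CH^{d-1}$ points of $\Gamma$. Every lattice point within distance $2n_0$ of $\Omega^\nu$ lies in $\Omega^\nu\cup\Gamma$.

**(A3)** On functions supported in $\Omega^\nu$ we have $K=\sum_{k=1}^dD_k^*a_k^\nu D_k$ and $\rho=\rho^\nu$. The functions $a_k^\nu(x)=a^\nu(hx+he_k/2)$ and $\rho^\nu(x)$ are samples of uniformly Lipschitz functions on $\mathbb R^d$ with values in $[c,C]$. The $D_k$ are fixed real difference stencils with symbols $d_k(\xi)=i\xi_k+O(|\xi|^2)$, and $p=\sum_k|d_k|^2$ vanishes in $[-\pi,\pi]^d$ only at $\xi=0$.

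Staggered differences of any fixed order are allowed. The set $\Gamma$ contains the points near walls and material interfaces, where any closure satisfying (A1) may be used. Nothing is assumed about trapping.

The eigenfrequencies $\lambda_i\geq0$ are the square roots of the eigenvalues of $L_h=h^{-2}\rho^{-1/2}K\rho^{-1/2}$. We fix $\Delta t=ch$ with $\Delta t^2\|L_h\|\le2$ and write the leapfrog scheme as
$$w^{n+1}=2Aw^n-w^{n-1},\qquad A=I-\tfrac12\Delta t^2L_h. \tag{2.1}$$
The *angle* of an eigenvalue $\cos\theta$ of $A$ is $\theta\in[0,\pi]$. It corresponds to the frequency $\lambda=(2/\Delta t)\sin(\theta/2)$.

Let $P$ be a spectral projector of $A$. A matrix $V$ and a real diagonal matrix $\Lambda$ form an **$\varepsilon$-eigenbasis** for $P$ if there is a matrix $U$ such that
$$U^*U=I,\qquad UU^*=P,\qquad\|V-U\|\le\varepsilon,\qquad\|AU-U\Lambda\|\le\varepsilon. \tag{2.2}$$
In particular no mode is missed or repeated, however close the eigenvalues are.

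To define generic media in three dimensions, fix $0\le\psi\in C_c^\infty(\mathbb R^3)$ with $\sum_{k\in\mathbb Z^3}\psi(x-k)=1$, and put
$$\zeta(x)=\sum_{j\ge1}j^{-2}8^{-j}\sum_{k\in\mathbb Z^3}t_{jk}\,\psi(2^jx-k),$$
where the $t_{jk}$ are independent and uniform in $[0,1]$. Every realization satisfies $\|\zeta\|_{C^3}\le C$. Given a medium $(K,\rho_0)$ satisfying (A1)–(A3), and any fixed $\sigma\in(0,1]$, we consider
$$\rho(x)=\rho_0(x)+\sigma\zeta(hx). \tag{2.3}$$
This medium satisfies the assumptions uniformly in $\zeta$.

The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$. Operations are floating point operations with $\tilde O(1)$ bits, so all bounds also count bit operations. We write $\varpi$ for the exponent of the stable matrix multiplication in use. The ordinary product has $\varpi=3$, and $\varpi<5/2$ is attainable [21, 22].

**Theorem 2.1.** *Assume (A1)–(A3). There are $c_0>0$ and a randomized algorithm which, given $\varepsilon\in(0,1/2)$, chooses $\omega_*\in[c_0/h,2c_0/h]$ and, with probability at least $1-1/N$, writes out an $\varepsilon$-eigenbasis $(V,\Lambda)$ for all eigenfrequencies below $\omega_*$. It uses $A$ only through matrix–vector products. Its cost is as follows.*

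*(a) Let $d=3$ and let $\rho$ be given by (2.3). For almost every $\zeta$, and all $h$ below a threshold depending on the medium, the cost is $\tilde O(N^2)$ with ordinary matrix multiplication. The algorithm also gives a representation of size $\tilde O(N^{3/2})$ from which $V$ and $V^*$ can be applied, to accuracy $\varepsilon$, in $\tilde O(N^{3/2})$ operations.*

*(b) For every medium the cost is $\tilde O(N^2+N^{(1+(d-1)\varpi)/d})$. This is $\tilde O(N^2)$ if $d=2$, or if $d=3$ and $\varpi\le5/2$.*

**Remark 1.** At least $cN$ eigenfrequencies lie below $\omega_*$, so the exponent 2 is optimal. Indeed, by (A2) the sets $\Omega^\nu$ contain $cN$ well separated cubes of any fixed side $H$. A bump in each cube has Rayleigh quotient $O((hH)^{-2})$, and the claim follows from the min–max principle when $H$ is large.

### 2.1. Eigenfrequencies in Short Intervals

For a cube $Q$, the *eigenfrequencies of $Q$* are those of the principal submatrix of $L_h$ indexed by $Q\cap\Omega_h$. The following lemma is proved in Appendix A.

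**Lemma 2.2.** *There is $s_0>0$ such that a cube of side $H\le C/h$ has $O(H^{d-1})$ eigenfrequencies in any subinterval of $[0,s_0/h]$ of length $1/(hH)$. In particular, the whole cavity has $O(h^{1-d})$ eigenfrequencies in any such interval of unit length.*

For generic media the same density holds on much shorter intervals.

**Theorem 2.3.** *Let $d=3$ and let $\rho$ be given by (2.3). With probability at least $1-N^{-2}$, every interval $[\lambda,\lambda+\lambda^{-1/2})$ with $1\le\lambda\le s_0/(4h)$ contains at most*
$$C\sigma^{-1}h^{-2}\lambda^{-1/2}\log^2N$$
*eigenfrequencies.*

*Proof.* Fix one interval $I=[\lambda,\lambda+\lambda^{-1/2})$ with $1\le\lambda\le s_0/(2h)$, and let $X$ be the number of eigenfrequencies in it. Let $j\ge1$ be the least integer with $16^j\ge\lambda$, and put $\sigma_j=\sigma j^{-2}8^{-j}$. We condition on all levels other than $j$. The remaining variables $t_k=t_{jk}$ whose bumps meet the unit cube number $O(8^j)$. Each bump is supported in a lattice cube of side $H\asymp2^{-j}/h$.

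Let $n(\mu)$ count the eigenfrequencies below $\mu$. We claim that for $\mu\in\bar I$, varying one $t_k$ changes $n(\mu)$ by at most
$$m_0:=CH^2\asymp h^{-2}\lambda^{-1/2}. \tag{2.4}$$
To see this, delete the entries of $K$ that couple the cube $Q$ of the bump to its complement. This perturbation has rank $O(H^2)$, so it changes $n(\mu)$ by $O(H^2)$. Afterwards only the eigenfrequencies of $Q$ depend on $t_k$, and by the min–max principle they change by a factor $1+O(\sigma_j)$. Those that cross $\mu$ therefore lie within $O(\lambda\sigma_j)=O(2^j)=O(1/(hH))$ of it. Lemma 2.2 bounds their number by $O(H^2)$, which proves the claim. Since $n(\mu)$ is nondecreasing in $t_k$, varying $t_k$ also changes $X$ by at most $m_0$.

The ordered eigenfrequencies $\lambda_i(t)$ are Lipschitz and nonincreasing in each $t_k$. Increasing all $t_k$ by $\delta$ adds $\delta\sigma_j$ to $\rho$ everywhere. The min–max principle thus gives $\sum_k|\partial_k\lambda_i|\ge c\sigma_j\lambda_i$ for almost every $t$. Hence
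$$X\le\frac{C}{\sigma_j\lambda}\sum_kX_k,\qquad X_k:=\sum_i\mathbf 1_I(\lambda_i)\,|\partial_k\lambda_i|.$$
A change of variables and (2.4) give
$$\int_0^1X_k\,dt_k=\int_I\big(n(\mu)|_{t_k=1}-n(\mu)|_{t_k=0}\big)\,d\mu\le m_0\lambda^{-1/2}.$$
As a function of $t_k$ alone, $e^{X/m_0}$ is at most $e$ times its mean. Consequently
$$\mathbb E\big[Xe^{X/m_0}\big]\le\bar m\,\mathbb E\big[e^{X/m_0}\big],\qquad\bar m:=\frac{C8^jm_0}{\sigma_j\lambda^{3/2}}\le C\sigma^{-1}j^2m_0,$$
where we used $64^j\asymp\lambda^{3/2}$.

With $Y=(X-\bar m)/m_0$ this reads $\mathbb E[Ye^Y]\le0$. Since $Ye^Y\ge-1$, it follows that $ye^y\,\mathbb P(Y\ge y)\le1$ for $y>0$. Taking $y=4\log N$ gives the asserted bound for $I$ with probability at least $1-N^{-4}$.

Finally, tile the frequency range by $O(h^{-3/2})$ consecutive intervals of this form. Each interval in the statement is covered by three tiles, and a union bound completes the proof. ∎

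### 2.2. Many Filters from One Solve

Let $M$ be a power of two and put $\theta_l=l\pi/M$ for $0\le l\le M$. Let $\eta_0=\eta_M=1/2$, and $\eta_n=1$ otherwise. Define polynomials $\beta_l$ by
$$\beta_l(\cos\theta)=\frac{2\eta_l}{M}\sum_{n=0}^M\eta_n\cos(n\theta_l)\cos(n\theta).$$
These are the trapezoidal filters of [1] without the constant shift. They satisfy $|\beta_l|\le2$ on $[-1,1]$. By discrete orthogonality they are the Lagrange polynomials for the nodes $\cos\theta_l$.

Each of the following operations takes one wave solve and $\tilde O(MN)$ work.

**Separation.** Given $y$, compute $\beta_l(A)y$ for all $l$. For this, run (2.1) with $w^0=y$ and $w^1=Ay$, and take a fast cosine transform in time at each grid point.

**Superposition.** Given $f_0,\dots,f_M$, compute $\sum_l\beta_l(A)f_l$. For this, form the forcing $F^n=(2\eta_n/M)\sum_l\eta_l\cos(n\theta_l)f_l$ by cosine transforms. Then run
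$$w^n=2Aw^{n+1}-w^{n+2}+F^n,\qquad w^{M+1}=w^{M+2}=0.$$
By Clenshaw's formula the result is $w^0-Aw^1$.

An error made in one step of either recurrence is propagated by a Chebyshev polynomial of the second kind in $A$, whose norm is at most $M+1$. Rounding errors are therefore amplified by at most a fixed power of $MN$.

We next build sharply localized filters. For integers $T\ge2$ and $q\ge2$, let $\vartheta_j=j\pi/T$, $0\le j\le T$, and
$$\gamma(\theta)=\left(\frac\pi2\,\frac{\sin(T\theta/2)}{T\sin(\theta/2)}\right)^{2q},\qquad\varphi_j(\cos\theta)=\gamma(\theta-\vartheta_j)+\gamma(\theta+\vartheta_j).$$
The polynomial $\varphi_j$ has degree at most $q(T-1)$, and $0\le\varphi_j\le2(\pi/2)^{2q}$ on $[-1,1]$. From $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ we obtain, for $\theta\in[0,\pi]$,
$$\begin{aligned}\varphi_j(\cos\theta)&\ge1&&\text{if }|\theta-\vartheta_j|\le\pi/T,\\ \varphi_j(\cos\theta)&\le\tau:=2(\pi/4)^{2q}&&\text{if }|\theta-\vartheta_j|\ge2\pi/T.\end{aligned} \tag{2.5}$$

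Choose $M\in[2qT,4qT)$. Let $\phi(z)$ be $\varphi_j(z)$, or $z^k\varphi_j(z)^2$ with $k\in\{0,1,2\}$. Its degree is at most $M$, so interpolation and (2.5) give
$$\Big\|\phi(A)-\sum_{|\theta_l-\vartheta_j|<2\pi/T}\phi(\cos\theta_l)\,\beta_l(A)\Big\|\le2(M+1)\tau. \tag{2.6}$$
The sum has only $O(q)$ terms.

### 2.3. The Modes in One Window

The initial data for the wave solves are the columns of a subsampled randomized Hadamard transform [23]. The property we need is standard, and is verified in Appendix B.

**Lemma 2.4.** *For $m\le N$ and $\delta\in(0,1/2)$ there is a random $N\times r$ matrix $G$, with $r=O(m\log^2(N/\delta))$ and $\|G\|\le\sqrt N$, such that $G$ and $G^*$ can be applied in $O(N\log N+r)$ operations. For any fixed subspace $\mathcal E$ of dimension at most $m$, with probability at least $1-\delta$ we have $\|G^*v\|\ge\|v\|/2$ for all $v\in\mathcal E$.*

The filtered block $\varphi_j(A)G$ is badly conditioned, and a direct Rayleigh–Ritz step can produce spurious interior eigenvalues. The next lemma, proved in Appendix C, avoids this. It uses only three small matrices, so the block itself is never formed.

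**Lemma 2.5.** *Let $P$ be the spectral projector of $A$ for $(c_-,c_+)\subset(-2,2)$, and suppose that $c_\pm$ have distance at least $g\in(0,1]$ from the spectrum. Let $0<\alpha\le cg^2$, with $c$ a small absolute constant. Let $Y$ be an $N\times r$ matrix such that every unit vector in the range of $P$ lies within $\alpha$ of some $Yx$ with $\|x\|\le2$.*

*Given the matrices $S_k=Y^*A^kY$, $k=0,1,2$, with errors at most $\alpha^4$, one can compute $X$ and $\Lambda$ such that $\|X\|=O(1/\alpha)$ and $(YX,\Lambda)$ is an $O(\alpha/g^2)$-eigenbasis for $P$. The failure probability is at most $\alpha$. The precision, and the cost divided by $r^\varpi$, are polylogarithmic in $(r+\|Y\|)/\alpha$.*

### 2.4. Analysis of the Complete Algorithm

**Proposition 2.6.** *Let $\mathcal I\subset(-2,2)$ be an open interval whose endpoints have distance at least $\varepsilon$ from the spectrum of $A$, and let $2\le T\le N$. Let $\mathcal J$ be the set of $j$ for which $\vartheta_j$ is within $\pi/T$ of some $\theta\in[0,\pi]$ with $\cos\theta\in\mathcal I$, and put $J=|\mathcal J|$. Suppose that for each $j\in\mathcal J$ at most $m\le N$ eigenvalues have angles within $2\pi/T$ of $\vartheta_j$.*

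*Then, with probability $1-O(N^{-2})$, an $\varepsilon$-eigenbasis for $\mathcal I$ can be written out in*
$$\tilde O(TmN+Jm^\varpi)$$
*operations. Moreover, $V$ and $V^*$ can be applied to accuracy $\varepsilon$ with $\tilde O(TN+Jm^2)$ operations and storage.*

*Proof.* **Step 1: the windows.** For $1\le j\le T$ choose $c_j$ uniformly in $[\cos\vartheta_j,\cos\vartheta_{j-1}]$. Add the outer cuts $2$ and $-2$. Intersecting the resulting $T+1$ intervals with $\mathcal I$ gives windows, numbered $0,\dots,T$ from the right. All angles in window $j$ are within $\pi/T$ of $\vartheta_j$, so only $j\in\mathcal J$ matter. Let $P_j$ be the projector of window $j$.

Each cut is drawn from an interval of length at least $2/T^2$. Put $g=\min(\varepsilon,N^{-7})$. With probability at least $1-gNT^3\ge1-N^{-3}$, all cuts have distance at least $g$ from the spectrum.

Take $\alpha$ to be a sufficiently high fixed power of $\varepsilon/N$. Then choose $q=O(\log(N/\varepsilon))$ so that $\tau\le\alpha^5/(qNT)^2$. All quantities below are bounded by fixed powers of $N/\varepsilon$, so $\tilde O(1)$ bits make the rounding errors smaller than the tolerances used.

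Let $\mathcal E_j$ be spanned by the eigenvectors with angles within $2\pi/T$ of $\vartheta_j$. Draw $G$ from Lemma 2.4 with $\delta=N^{-4}$, and assume that its conclusion holds for every $\mathcal E_j$, $j\in\mathcal J$. Put $Y_j=\varphi_j(A)G$.

Let $v$ be a unit vector in the range of $P_j$. By (2.5), $v=\varphi_j(A)v'$ for some $v'$ in the same range with $\|v'\|\le1$. By Lemma 2.4 there is $x$ with $\|x\|\le2$ such that the projection of $Gx$ on $\mathcal E_j$ is $v'$. Then
$$\|v-Y_jx\|\le2\tau\sqrt N\le\alpha,$$
so $Y_j$ satisfies the hypothesis of Lemma 2.5.

**Step 2: the small eigenproblems.** Apply separation to each column of $G$, and apply $G^*$ to each output. This gives all the matrices $G^*\beta_l(A)G$ in $\tilde O(TmN)$ operations. By (2.6), each $Y_j^*A^kY_j$ is a combination of $O(q)$ of them, up to an error below $\alpha^4$.

Lemma 2.5 now gives $X_j$ and $\Lambda_j$ for all windows in $\tilde O(Jm^\varpi)$ operations. Define
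$$\boxed{V=\big[\varphi_j(A)GX_j\big]_{j\in\mathcal J},\qquad\Lambda=\operatorname{diag}(\Lambda_j).} \tag{2.7}$$
The matrices $U_j$ furnished by (2.2) have mutually orthogonal ranges. Thus $U=[U_j]$ shows that (2.7) is an $O(\sqrt J\alpha/g^2)$-eigenbasis for $\mathcal I$. No orthogonalization between windows is needed.

**Step 3: the transform.** Given $x=(x_j)$, form
$$f_l=G\sum_{j:\,|\theta_l-\vartheta_j|<2\pi/T}\varphi_j(\cos\theta_l)\,X_jx_j.$$
By (2.6), one superposition returns $Vx$ with error $O(JM\tau\sqrt N/\alpha)\|x\|=O(\alpha^4)\|x\|$. The cost is $\tilde O(TN)$, plus $O(r)$ for each nonzero entry of $x$. There are at most $Jm$ entries. The adjoint is applied in the same way, using one separation.

**Step 4: writing out the modes.** Divide the columns into at most $3m$ groups, so that each group has at most one column from each window and its windows are congruent modulo 3. Let $x$ be the indicator vector of a group. Step 3 computes $y=Vx$, the sum of the modes in the group, in $\tilde O(TN)$ operations. We recover the summands by one more wave solve.

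Take a second family of filters $\hat\varphi_j$, with exponent $\hat q=O(\log(N/\varepsilon))$ and tail $\hat\tau\le\varepsilon/(\hat qN^3)$. Their maxima and, by Markov's inequality, their Lipschitz constants on $[-1,1]$ are bounded by a power of $N/\varepsilon$ that does not depend on $\alpha$. We may therefore run Steps 1–3 with an accuracy $\varepsilon'$ whose product with these constants is at most $\varepsilon/N^2$.

Let $u_i$ be a column of $U$ in the group, belonging to window $j$. That window contains an eigenvalue $z$ with $|z-\Lambda_{ii}|\le\varepsilon'$, so $\|(A-z)u_i\|\le2\varepsilon'$. The other columns of the group involve only angles at distance at least $2\pi/T$ from $\vartheta_j$. Hence
$$\hat\varphi_j(A)y=\hat\varphi_j(z)u_i+O(\varepsilon/N),\qquad\hat\varphi_j(z)\ge1.$$
One separation and (2.6) give the left side for all $j$, to the same accuracy. Normalizing these vectors gives each $u_i$ within $O(\varepsilon/N)$, and so gives $U$ within $\varepsilon$. The total cost over all groups is $\tilde O(TmN)$. ∎

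*Proof of Theorem 2.1.* We may assume $\varepsilon\le N^{-6}$. Choose $c_0\le s_0/16$ so small that frequencies below $2c_0/h$ have angles below $\pi/2$.

For each $i\ge0$ with $2^{-i}c_0/h\ge1$, draw $\omega_i$ uniformly from $[2^{-i}c_0/h,\,2^{1-i}c_0/h]$, and let $\omega_*=\omega_0$. With probability $1-O(N^{-2})$, all $\omega_i$ have distance at least $N^{-4}$ from the eigenfrequencies. The points $1-\Delta t^2\omega_i^2/2$ then have distance at least $\varepsilon$ from the spectrum of $A$. For a band containing frequency zero we take $2$ as the right endpoint of $\mathcal I$.

For (b), apply Proposition 2.6 once with $T=1/h$. An angular interval of length $4\pi/T$ corresponds to a frequency interval of length $O(1)$. Lemma 2.2 gives $m=O(h^{1-d})$, and $J=O(1/h)$. The stated cost follows.

For (a), the Borel–Cantelli lemma shows that almost surely the bound of Theorem 2.3 holds for all small $h$. The $\omega_i$ divide $[0,\omega_*)$ into $O(\log N)$ bands. For the band with upper endpoint $\lambda$, take $T=\lceil\lambda^{1/2}/h\rceil$. Its windows have length $O(\lambda^{-1/2})$ in frequency. Theorem 2.3, together with Lemma 2.2 when $\lambda$ is bounded, gives
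$$m=\tilde O(h^{-2}\lambda^{-1/2}),\qquad J=O(\lambda^{3/2}).$$
Therefore
$$TmN+Jm^3=\tilde O(h^{-6})=\tilde O(N^2),\qquad TN+Jm^2=\tilde O(h^{-4}\lambda^{1/2})=\tilde O(N^{3/2}).$$
Apply the proposition to each band with accuracy $\varepsilon/N$, and concatenate the results. The total failure probability is $O(N^{-2}\log N)\le1/N$. ∎

**Remark 2.** The class $C^3$ arises from a balance of scales. Dense work is affordable at the top frequency when a window holds $\lambda^{3/2}$ modes. This is the number of surface unknowns of a cube of physical side $\lambda^{-1/4}$. To shift the phase of a wave across such a cube by order one, a bump needs amplitude $\lambda^{-3/4}$, the third power of its width.

## 3. Application to the Helmholtz Equation

With $y=\rho^{1/2}u$, the discrete Helmholtz equation becomes
$$(A-z)y=b,\qquad z=1-\tfrac12\Delta t^2\omega^2,\qquad b=\tfrac12\Delta t^2\rho^{-1/2}f. \tag{3.1}$$
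We call $z$ *resolved* if $0\le\omega\le c_0/(2h)$. One precomputation serves all resolved frequencies, and the distance to resonance enters the cost only through its logarithm.

**Corollary 3.1.** *In the setting of Theorem 2.1(a), let $0<\delta<1/N$. Suppose that the precomputation has succeeded with $\varepsilon$ a sufficiently high fixed power of $\delta$.*

*(i) For any $b$, and any resolved $z$ at distance at least $\delta$ from the spectrum of $A$, equation (3.1) can be solved with error $\delta\|b\|$ in $\tilde O(N^{3/2})$ operations.*

*(ii) Let $M\in[\sqrt N,1/\delta]$ be a power of two. Suppose that the points $z_l=\cos\mu_l$, with $\mu_l=(l+\frac12)\pi/M$ and $0\le l<M$, have distance at least $\delta$ from the spectrum. Assign an arbitrary source $b_l$ to each resolved $z_l$. Then all these problems can be solved together, with errors $\delta\max_l\|b_l\|$, in $\tilde O(N)$ operations per problem.*

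*Proof.* Let $P$ be the projector for the frequencies below $\omega_*$. By (2.2),
$$(A-z)^{-1}P=V(\Lambda-z)^{-1}V^*+O(\varepsilon/\delta^2).$$
On the kernel of $P$ we have $|A-z|\ge c$. There the inverse is approximated within $\varepsilon$ by
$$R_z=\tfrac14(A-z)\sum_{k<n}\big(I-\tfrac14(A-z)^2\big)^k,\qquad n=O(\log(1/\varepsilon)).$$
Since $\|R_z\|\le n$ and $P=VV^*+O(\varepsilon)$, this proves (i).

For (ii), let $y_l$ be the solutions and put $v=\sum_ly_l$. The sequence $w^n=\sum_ly_l\cos(n\mu_l)$ satisfies
$$w^{n+1}=2Aw^n-w^{n-1}-2\sum_lb_l\cos(n\mu_l),\qquad w^0=v,\quad w^{-1}=w^1. \tag{3.2}$$
Run (3.2) with $w^0=0$ in place of $v$. Since $\cos(M\mu_l)=0$, step $M$ returns $-\mathcal T_M(A)v$, where $\mathcal T_M$ is the Chebyshev polynomial.

On the spectrum $|\mathcal T_M|\ge\delta/2$. Also $\|\mathcal T_M(U^*AU)-\mathcal T_M(\Lambda)\|=O(M^2\varepsilon)$, by the Chebyshev recurrence. Applying $-V\mathcal T_M(\Lambda)^{-1}V^*$ therefore recovers $Pv$. The remainder $(I-P)v$ is approximated by $(I-VV^*)\sum_lR_{z_l}b_l$.

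A second run of (3.2), followed by a cosine transform, gives every $y_l$. All errors are at most $\varepsilon\max_l\|b_l\|$ times a fixed power of $1/\delta$. The cost is $\tilde O(MN+N^{3/2})=\tilde O(MN)$, and at least $cM$ of the $z_l$ are resolved. ∎

## 4. Summary and Future Work

We have shown that explicit time stepping, fast transforms and small dense eigenproblems suffice to compute all resolved modes of a generic three-dimensional cavity at nearly linear cost per mode. After this computation, batches of order $\sqrt N$ Helmholtz problems with equally spaced angles and unrelated sources are also solved at nearly linear cost each.

The results concern the discrete problem at a fixed number of points per wavelength, and do not estimate the discretization error. The logarithmic factors have not been optimized, and we report no numerical experiments.

Theorem 2.1(a) does not certify any prescribed medium, such as a constant one. For an arbitrary piecewise Lipschitz medium in three dimensions our bound is $\tilde O(N^{7/3})$ with ordinary matrix multiplication and $\tilde O(N^2)$ with fast multiplication. Closing this gap, and extending Theorem 2.3 to $C^\infty$ perturbations, remain open.

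## Appendix A. Proof of Lemma 2.2

We first prove a multiplier inequality. Let $v$ be supported in the intersection of one $\Omega^\nu$ with a box of side $\ell\le\kappa/h$, where $\kappa$ is small. The constants below do not depend on $\kappa$ unless indicated. Center the coordinates in the box, and put
$$B=\tfrac12\sum_k(x_kC_k+C_kx_k),$$
where $C_k$ is the centered difference with symbol $i\sin\xi_k$. The operator $B$ is skew-adjoint.

Since $p\asymp|\xi|^2$, we have $\langle Kv,v\rangle\asymp\langle p(D)v,v\rangle$, where $p(D)=\sum_kD_k^*D_k$. The discrete Poincaré inequality gives
$$\|v\|+\|Bv\|\le C\ell\,\langle Kv,v\rangle^{1/2}. \tag{A.1}$$

Near the box, the entries of $B$ are $O(\ell)$, and neighbouring values of the coefficients differ by $O(h)$. The commutators $[a_k^\nu,B]$ and $[\rho^\nu,B]$ therefore have norm $O(\kappa)$ there. By skew-adjointness,
$$|\operatorname{Re}\langle\rho v,Bv\rangle|\le C\kappa\|v\|^2,\qquad|\operatorname{Re}\langle a_k^\nu D_kv,BD_kv\rangle|\le C\kappa\langle Kv,v\rangle. \tag{A.2}$$

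The commutator $[D_k,B]$ is a difference operator with symbol
$$d_k^\sharp=\sum_l\sin\xi_l\,\partial_ld_k=i\xi_k+O(|\xi|^2).$$
We have $|d_k^\sharp|^2\le Cp$ and $\operatorname{Re}\sum_kd_k\overline{d_k^\sharp}\ge p/2-Cp^2$. Both bounds follow from the expansions near $\xi=0$, and from $p\ge c$ elsewhere.

The $a_k^\nu$ are within $O(\kappa)$ of one constant near the box. Writing $D_kB=BD_k+[D_k,B]$ and using (A.2) and Parseval's identity, we get
$$\operatorname{Re}\langle Kv,Bv\rangle\ge(c-C\kappa)\langle Kv,v\rangle-C\|p(D)v\|^2.$$
Next, $Kv$ differs from $a^\nu(h\,\cdot)\,p(D)v$ by finitely many translates of the $D_kv$, with coefficients $O(h)$. Thus $\|p(D)v\|\le C\|Kv\|+Ch\langle Kv,v\rangle^{1/2}$. For small $\kappa$ and $h$ we conclude that
$$\operatorname{Re}\langle Kv,Bv\rangle\ge c\langle Kv,v\rangle-C\|Kv\|^2. \tag{A.3}$$

Now let $Q$ be a cube of side $H\le C/h$. Cut it into boxes of side at most $\min(H,\kappa/h)$, using $O(1/\kappa)$ slabs of $2n_0$ grid layers. Let $\Sigma\subset Q$ consist of these slabs, the points of $\Gamma$, and the points within $n_0$ of the complement of $Q$. By (A2), $|\Sigma|\le C_\kappa H^{d-1}$.

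Suppose that more than $|\Sigma|$ eigenfrequencies of $Q$ satisfy $h\lambda\in[s,s+\kappa/H]$, where $0\le s\le s_0$. Then some combination $u$ of the corresponding eigenvectors of the restricted pencil $(K,\rho)$ vanishes on $\Sigma$ and has $\|u\|=1$. Since $Ku$ is supported in $Q$, the restricted and full operators agree on $u$.

The function $u$ is a sum of pieces $v$ of the kind treated above, at mutual distances greater than $2n_0$. Let $u'$ be the sum of the corresponding functions $Bv$. Different pieces contribute disjoint supports, so (A.1), (A.3) and the first bound in (A.2) hold for $u$ and $u'$, with $\ell\le H$.

By (A.1), $1\le CH(s+\kappa/H)$. This forces $s\ge\kappa/H$ when $\kappa$ is small. The spectral localization of $u$ then gives
$$\langle Ku,u\rangle\asymp s^2,\qquad\|Ku\|\le Cs^2,\qquad\|Ku-s^2\rho u\|\le Cs\kappa/H,$$
and (A.1) gives $\|u'\|\le CHs$. Therefore
$$cs^2-Cs^4\le\operatorname{Re}\langle Ku,u'\rangle=s^2\operatorname{Re}\langle\rho u,u'\rangle+\operatorname{Re}\langle Ku-s^2\rho u,u'\rangle\le C\kappa s^2.$$
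This is impossible once $s_0$ and $\kappa$ are fixed sufficiently small. Covering an interval of length $1/H$ by $\lceil1/\kappa\rceil$ intervals of length $\kappa/H$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2.4

Pad vectors with zeros so that their length is a power of two. Let $\mathsf H$ be the Walsh–Hadamard matrix with entries $\pm1$, and let $\mathsf D$ be diagonal with independent random signs. Form $G^*$ from $r$ independent, uniformly chosen rows of $r^{-1/2}\mathsf{HD}$. The fast Hadamard transform gives the stated cost, and the Frobenius norm of $G$ is $\sqrt N$.

Let the columns of $U$ be an orthonormal basis of $\mathcal E$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all entries of $\mathsf{HD}U$ are $O(\sqrt{\log(N/\delta)})$. Its rows $y$ then satisfy $\|y\|^2\le L:=Cm\log(N/\delta)$, and the average of $y^*y$ over all rows is $I$.

By the matrix Chernoff inequality [24, Theorem 1.1], the sum of $r$ independent copies of $y^*y$ has an eigenvalue below $r/4$ with probability at most $me^{-r/(4L)}$. This is at most $\delta/2$ for the stated $r$. ∎

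## Appendix C. Proof of Lemma 2.5

We use the following result of Shah [5, Theorem 4.2], which builds on [4]. Given a Hermitian $r\times r$ matrix $F$ and $\delta>0$, a randomized algorithm returns, with probability at least $1/2$, a matrix $Q$ and a real diagonal matrix $D$ with
$$\|F-QDQ^*\|\le\delta\|F\|,\qquad\|Q^*Q-I\|\le\delta.$$
It uses $r^\varpi\operatorname{polylog}(r/\delta)$ operations and $\operatorname{polylog}(r/\delta)$ bits. The inequalities can be checked, up to factors polynomial in $r$, by matrix products. Repetition therefore reduces the failure probability to $\alpha/3$.

We take $\delta$ and the unit roundoff to be at most a high power of $\alpha/(r+\|Y\|)$. Up to errors absorbed below, each diagonalization is then an exact unitary diagonalization of a Hermitian matrix within $\alpha^4$ of its input. Let $\tilde S_k$ be the Hermitian parts of the given approximations.

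**Normalization.** Put $S=S_0+\alpha^2I$. Diagonalize $\tilde S_0+\alpha^2I\approx QDQ^*$ and let $R=QD^{-1/2}$. Then $\|R\|=O(1/\alpha)$ and $R^*SR=I+O(\alpha^2)$.

Let $Q_0$ be the unitary polar factor of $S^{1/2}R$, and set $Z=YS^{-1/2}Q_0$. We obtain
$$\|Z\|\le1,\qquad YR=Z+O(\alpha^2),\qquad R^*\tilde S_kR=Z^*A^kZ+O(\alpha^2). \tag{C.1}$$
For a unit vector $v$ in the range of $P$, the hypothesis gives
$$v^*(I-ZZ^*)v=\alpha^2v^*(YY^*+\alpha^2I)^{-1}v=\min_x\big(\|v-Yx\|^2+\alpha^2\|x\|^2\big)\le5\alpha^2.$$
Since $0\le I-ZZ^*\le I$, also $\|(I-ZZ^*)P\|\le\sqrt5\,\alpha$.

Let the columns of $U_0$ be an orthonormal basis of the range of $P$. The singular values of $Z^*U_0$ are $1+O(\alpha^2)$. Its polar factor $W$ is thus an isometry with the same range, and
$$W=Z^*U_0+O(\alpha^2),\qquad ZW=U_0+O(\alpha),\qquad PZx=0\ \text{ whenever }W^*x=0. \tag{C.2}$$

**Selection.** Let $\chi(z)=(z-c_-)(c_+-z)$ and $F=Z^*\chi(A)Z$. By (C.1) we can compute $F$ within $O(\alpha^2)$.

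The matrix $\Psi=U_0^*\chi(A)U_0$ satisfies $\Psi\ge g^2I$, while $\chi(A)\le0$ on the kernel of $P$. By (C.2), $FW=W\Psi+O(\alpha)$, and $x^*Fx\le0$ whenever $W^*x=0$. Hence the computed matrix is within $O(\alpha)$ of a block diagonal matrix that is at least $g^2$ on the range of $W$ and nonpositive on its complement.

Diagonalize the computed matrix, and collect in $E$ the eigenvectors with eigenvalues above $g^2/2$. By Weyl's inequality their number is the rank of $P$. By the Davis–Kahan theorem, $E=WQ_1+O(\alpha/g^2)$ for some unitary $Q_1$. Thus
$$YRE=U_0Q_1+O(\alpha/g^2).$$

**Diagonalization.** Finally, diagonalize
$$E^*R^*\tilde S_1RE=(U_0Q_1)^*A(U_0Q_1)+O(\alpha/g^2)$$
as $Q_2\Lambda Q_2^*$. Set $X=REQ_2$ and $U=U_0Q_1Q_2$. Then $\|X\|=O(1/\alpha)$ and $YX=U+O(\alpha/g^2)$. The range of $U$ is the range of $P$, which is invariant under $A$, so
$$AU-U\Lambda=U(U^*AU-\Lambda)=O(\alpha/g^2).$$
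This is (2.2). ∎
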